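# Solving a Single Two-State Restless Bandit With No Observable States Is #P-Hard

Claude

*Autonomous unpublished manuscript*

***Abstract*— A link or a user is modeled by a hidden two-state Markov chain that returns one noisy bit when sampled. Work on this restless bandit has sought threshold policies and a usable expression for the Whittle index. We show that, for every fixed rational discount factor, it is #P-hard to find the optimal action, or to compute the value or the index to a requested number of bits. This holds for a single arm that is indexable and has a single threshold. For a Gilbert-Elliott link that does not recover from its bad state we obtain a dichotomy: on any open set of parameters, either the myopic policy is optimal throughout or the problem is #P-hard. The same dichotomy holds for the optimal threshold in Shiryaev's change detection problem with Bernoulli observations. In the recommendation model, hardness persists when all probabilities are bounded away from 0 and 1. A matching upper bound shows that the bandit problems are equivalent to #P.**

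## I. Introduction

Suppose that a sender has two links. The first delivers packets with a known probability. The second is usually better, but it can slip into a degraded state, and the pattern of acknowledgements is the only evidence that it has done so. The sender must decide in each slot which link to trust.

A recommender faces a similar choice with a user who may have tired of an item. Here the action also affects the state, because showing the item and withholding it change the user's interest in different ways.

Meshram, Manjunath and Gopalan [1] model both systems by a one-armed restless bandit whose state is never revealed. They propose to show that the optimal policy has one threshold, and then to use the Whittle index to schedule many arms. Carrying this out requires computing the threshold or the index. If a sample reveals the state, there is a formula for the index. We ask whether anything comparable is possible when it does not.

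### A. Related Work

The index is due to Whittle [2]. Liu and Zhao [3] give it in closed form for two-state arms that are observed exactly when sampled. For noisy samples, [4] proves threshold optimality and indexability under restrictions on the parameters, and calculates the index case by case. When one of the two signals reveals the state, Liu, Weber and Zhang [5] give an approximation algorithm, and Niño-Mora [6] gives formulas in several regimes and efficient numerical schemes in the remaining one. Approximations for other partially observed arms appear in [7], [8], and for the Gittins index of a hidden Markov arm in [9]. These works do not give lower bounds on the cost of computing the index.

Finite horizon partially observed Markov decision processes (POMDPs) and multiarmed restless bandits are PSPACE-hard [10], [11], but the reductions need many states or many arms. Undecidability results for POMDPs [12] rest on probabilistic automata, for which a large fixed number of states suffices [13]. Reachability for affine maps of the line is NP-hard when the number of maps may grow [14]. We know of no earlier hardness result for POMDPs with two states, two actions and two signals.

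We use several known ideas. Sondik [15] relates the corners of a value function to the beliefs that are mapped onto a decision boundary. The index is written as a ratio by Gittins [16] and, for restless arms, by Niño-Mora [17]. Our comparison of two threshold orbits is of the kind used for maps with a gap by Dance and Silander [18]. Recovering a count from nearby values of a piecewise polynomial function goes back at least to Dyer and Frieze [19].

### B. Our Contribution

Given a graph, we construct one arm such that three values of its Whittle index determine the number of independent sets of the graph. The main step is to store the graph in the slopes of just two affine maps (Lemma 1). The independent sets then correspond to signal histories that return the belief exactly to the threshold, and their number determines the size of a corner of the index. We obtain the following results.

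1. Suppose that state 0 is absorbing and is entered with probability $p$ per sample, and let $r_0<r_1$ be the success probabilities in the two states. The myopic policy is optimal if $r_0\ge(1-p)r_1$. Every nonempty open set of the remaining parameters is #P-hard (Theorem 1).
2. The same boundary separates the trivial and the #P-hard cases of Shiryaev's quickest detection problem [20] for coin tosses (Corollary 1).
3. Hardness does not need an absorbing state. It holds on a compact set of arms whose probabilities all lie in $(0,1)$ (Theorem 2).

Threshold optimality and indexability are proved for all the arms that we use. Section II gives the model. Section III contains the upper bound and the encoding, and Section IV applies them to the two classes of arms. Section V discusses the limits of the results.

## II. Model Description and Preliminaries

We follow the notation of [1]. In each slot the arm is either sampled or rested. A sample in state $i\in\{0,1\}$ succeeds with probability $r_i$, where $d:=r_1-r_0>0$. The outcome is observed, and a success earns one unit. A rest earns $r_2$ and gives no signal. The chain then moves from state $i$ to state 0 with probability $\mu_i$ after a sample and $\lambda_i$ after a rest. An *arm* is the tuple $(\lambda_0,\lambda_1,\mu_0,\mu_1,r_0,r_1)$.

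Let $\pi$ be the probability of state 0 and let $\rho(\pi)=r_1-d\pi$. After a failure, a success or a rest, the belief becomes, respectively,

$$\gamma_0(\pi)=\mu_1+(\mu_0-\mu_1)\frac{\pi(1-r_0)}{1-\rho(\pi)},\qquad \gamma_1(\pi)=\mu_1+(\mu_0-\mu_1)\frac{\pi r_0}{\rho(\pi)},$$

$$\gamma_2(\pi)=\lambda_1+(\lambda_0-\lambda_1)\pi .$$

A rational discount factor $\beta\in(0,1)$ is fixed throughout. The optimal value is $V=\max\{V_S,V_{NS}\}$, where

$$V_S(\pi)=\rho(\pi)+\beta\big[\rho(\pi)V(\gamma_1(\pi))+(1-\rho(\pi))V(\gamma_0(\pi))\big],\qquad V_{NS}(\pi)=r_2+\beta V(\gamma_2(\pi)).$$

Write $\Delta(\pi,r_2)=V_S-V_{NS}$.

A *plan* chooses each action from the past signals alone. Its value is *biaffine*, i.e., affine in each of $\pi$ and $r_2$ separately. The functions $V$, $V_S$ and $V_{NS}$ are maxima of such values and are Lipschitz on bounded sets. If two plans agree in the first $K$ slots, their values differ by a biaffine function with coefficients $O(\beta^K)$.

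*Definition 1:* A class of arms is *regular* if there is $c>0$ such that each of its arms has the following properties.

- **(R1)** There is a strictly decreasing function $W$ such that $\Delta(\pi,r_2)$ has the sign of $W(\pi)-r_2$, and $|\Delta(\pi,r_2)|\ge c\,|W(\pi)-r_2|$.
- **(R2)** Start at any belief $\theta$, and from the second slot on sample exactly when the belief is below $\theta$. Resting in the first slot, instead of sampling, increases the expected discounted number of rests by at least $c$.

By (R1), the optimal policy has a single threshold, the arm is indexable, and $W$ is its Whittle index.

We study three problems. The inputs are rationals written in binary, together with an integer $k$ written in unary.

- **ACTION:** Given an arm, $\pi$ and $r_2$, return an action whose value, $V_S$ or $V_{NS}$, is within $2^{-k}$ of $V$.
- **VALUE:** Given the same data, return $V(\pi)$ within $2^{-k}$.
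- **INDEX:** Given an arm and $\pi$, return $W(\pi)$ within $2^{-k}$.

Finding an exactly optimal action is at least as hard as ACTION. All reductions are polynomial time Turing reductions. A problem is *#P-equivalent* if it is #P-hard and can be solved in polynomial time with a #P oracle. We reduce from computing the number $Z$ of independent sets of a graph. This is the problem of counting the solutions of a monotone 2-CNF formula, which is #P-complete [21].

The next property is a quantitative form of [1, Lemma 3].

*Property 1: (Slopes of the value functions)* If $\mu_0\ge\mu_1$ and $\lambda_0\ge\lambda_1$, then the slopes of $V$ in $\pi$ lie in $[-d/(1-\beta),0]$, and those of $V_S$ are at most $-d$.

*Proof:* Run value iteration from zero, and suppose that the current iterate is a maximum of lines with slopes in the stated range. Let $\ell_0,\ell_1$ be lines that are active at $\gamma_0(\pi),\gamma_1(\pi)$. They agree at some $x$ between these two points, so $x\in[\mu_1,\mu_0]$. The resulting line for sampling has slope

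$$-d+\beta(\mu_0-x)\big[r_0\ell_1'+(1-r_0)\ell_0'\big]+\beta(x-\mu_1)\big[r_1\ell_1'+(1-r_1)\ell_0'\big],$$

which lies in $[-d/(1-\beta),-d]$. Resting multiplies slopes by $\beta(\lambda_0-\lambda_1)$. The bounds pass to the limit. ∎

## III. General Results

We start with the upper bound.

*Property 2: (Upper bound)* On a regular class, INDEX reduces to ACTION, and ACTION reduces to VALUE. All three can be solved in polynomial time with a #P oracle. No oracle is needed for arms with $r_0=0$ or $r_1=1$.

*Proof:* The first reduction is bisection in $r_2$, using (R1). The second follows from the formulas for $V_S$ and $V_{NS}$.

The two plans in (R2) have equal values at $r_2=W(\theta)$. Hence $W(\theta)$ is the difference of their discounted numbers of successes divided by the opposite difference of their discounted numbers of rests. The denominator is at least $c$. So $W$ is bounded, and INDEX only requires evaluating threshold policies over $K=O(k)$ slots. Such an evaluation is a sum, over at most $2^K$ signal strings, of easily computed nonnegative rationals with a common denominator. It is therefore a #P computation. If $r_0=0$ or $r_1=1$, one signal resets the belief to a constant. At most $t$ beliefs can then occur in slot $t$, and the evaluation takes polynomial time.

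INDEX solves ACTION because $\Delta$ is Lipschitz in $r_2$. For VALUE, bisect in $\pi$ using ACTION. By (R1), this gives a threshold policy, possibly a constant one, that is optimal for a passive reward within $O(2^{-k})$ of $r_2$. Evaluate that policy. ∎

We now turn to the encoding. For $m_A,m_B>0$, let

$$f_A(y)=1+m_Ay,\qquad f_B(y)=1+m_By .$$

For a word $w=w_1\cdots w_\ell$ over $\{A,B\}$, let $f_w=f_{w_1}\circ\cdots\circ f_{w_\ell}$, and let $m_w$ be its slope. For a set of words $\mathcal C$, let $\mathcal C^*$ be the set of concatenations of its members, including the empty word.

*Lemma 1: (Two affine maps encode a graph)* Let $P,Q\ge2$ be coprime. Let $\Omega$ be an open set containing a pair with $m_A>m_B>0$ and $4/5<m_A^Pm_B^Q<1$. From a graph with $Z$ independent sets we can compute a polynomially bounded integer $N$. Given also $K$ in unary, we can compute in polynomial time rationals $(m_A,m_B)\in\Omega$ and $\bar y>1$ for which there is a set $\mathcal C$ of exactly $Z$ words with the following properties.

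1. Each $w\in\mathcal C$ has $PN$ letters $A$ and $QN$ letters $B$, and $f_w(\bar y)=\bar y$.
2. $f_{w'}(\bar y)<\bar y$ for every nonempty proper suffix $w'$ of a word of $\mathcal C$.
3. If $|w|\le K$, $0\le L\le K$ and $f_w(\bar y)=f_A^L(\bar y)$, then $w\in A^L\mathcal C^*$.

Moreover, $\bar y$ is bounded and $m_A^Pm_B^Q$ is bounded away from 1 from below, uniformly in the graph and in $K$.

*Proof:* We place $(m_A,m_B)$ on a rational curve that depends on the graph. We then find all coincidences that hold along the whole curve, and choose a point of the curve with no other short coincidences.

*Step 1: Words and digits.* Put $n=P+Q$. Choose integers $0<i<P$ and $0<l<Q$ with $Pl-Qi=1$. Put $t=i+l$, so that $Qt\equiv-1\pmod n$. Introduce coordinates $b,v>0$ by

$$m_A=b^lv^Q,\qquad m_B=b^{-i}v^{-P}. \tag{1}$$

Then $b=m_A^Pm_B^Q$. With $u=b^{1/n}$ and $z=u^tv$, we have $m_A=uz^Q$ and $m_B=uz^{-P}$.

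Give a word the heights $h_0=0,h_1,h_2,\dots$, where $A$ adds $Q$ and $B$ subtracts $P$. Then $h_k\equiv Qk\pmod n$ and

$$f_w(y)=\sum_{k<|w|}u^kz^{h_k}+m_wy .$$

For an infinite word $\omega$, let $\Sigma(\omega)=\sum_{k\ge0}u^kz^{h_k}$. If $m_w<1$, the fixed point of $f_w$ is $\Sigma(w^\infty)$.

Call a word *confined* if all its heights lie in $[0,n+1]$. The congruence determines the heights of a confined word, apart from two choices for each $j\ge1$:

$$h_{jn}\in\{0,n\},\qquad h_{jn-t}\in\{1,n+1\}.$$

These choices are free. Indeed, either value of $h_{jn}$ fits between its neighbors $P$ and $Q$, and either value of $h_{jn-t}$ fits between its neighbors $P+1$ and $Q+1$. All four neighbors lie in $[2,n-1]$.

Let $E_j$ be the indicator of $h_{jn}=0$, and let $U_j$ be the indicator of $h_{jn-t}=n+1$. Form the series $E=\sum_{j\ge1}E_jb^j$ and $U=\sum_{j\ge1}U_jb^j$. For $b<1$, every infinite confined word satisfies

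$$\Sigma=\Sigma_0+(z^n-1)(vU-E), \tag{2}$$

where $\Sigma_0$ does not depend on the word.

*Step 2: The curve.* We take

$$v=F(b)/G(b),\qquad F=1-b-b^2,\qquad G=1-H(b),$$

where $H$ is a polynomial with coefficients in $\{0,1\}$ and no terms of degree below 3.

Let $(b^*,v^*)$ correspond to the given point of $\Omega$. There $u<1<z$, so $v^*>1$. Also $-1<F(b^*)<0$. Thus $H^*=1-F(b^*)/v^*$ lies in $(1,2)$. Since $b^*>4/5$, we have $\sum_{j\ge3}(b^*)^j>2$, and the greedy expansion [22] writes $H^*$ as a sum of distinct powers $(b^*)^j$ with $j\ge3$.

Truncate this expansion at a large degree $D$ to get a polynomial $H_0$, and take a short closed interval $J\subset(4/5,1)$ around $b^*$. We can choose $D$ and $J$ so that, for every $b\in J$ and every 0–1 polynomial $H$ that agrees with $H_0$ through degree $D$:

- $H(b)>1$;
- the point (1) lies in a fixed compact subset of $\Omega\cap\{m_A>m_B\}$.

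These choices do not depend on the graph.

The positive root of $F$ is $b_-=(\sqrt5-1)/2$. Since $H(b_-)<\sum_{j\ge3}b_-^j=b_-<1$, the unique positive root $b_+$ of $G$ lies between $b_-$ and $J$. Hence $v>0$ on $(0,b_-)$ and on $(b_+,1)$, and

$$z\to0\ \text{ as } b\uparrow b_-,\qquad z\to\infty\ \text{ as } b\downarrow b_+ . \tag{3}$$

*Step 3: The code words.* Let the graph have vertices $1,\dots,\nu$ and edges $\{x_e,x_e'\}$, $e=1,\dots,\eta$. Put $\sigma_x=D(2\nu x^2+x)$. A sum $\sigma_x+\sigma_{x'}$ determines $x+x'$ and $x^2+x'^2$, and hence the pair $\{x,x'\}$. Choose an integer $R>\sigma_\nu+D$ that also exceeds a constant specified in Step 4. Set

$$M=(3\eta+2)R,\qquad N=3M,\qquad \kappa_x=2M+\sigma_x,$$

$$H=H_0+\sum_{e=1}^{\eta}\big(b^{3eR-\sigma_{x_e}}+b^{3eR-\sigma_{x'_e}}\big).$$

Define two digit sequences of period $N$ by their values on $1,\dots,N$.

- $\hat E_j=1$ exactly when $j$ is $\kappa_x+1$ or $\kappa_x+2$ for some $x$, or $j=N$.
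- $\hat U_j=0$ exactly when $j$ is $\kappa_x$, $\kappa_x+1$ or $\kappa_x+2$ for some $x$, or $j=N$.

For a set $I$ of vertices, let $S^I=\sum_{x\in I}b^{\kappa_x}$, and consider the series

$$\hat E+FS^I,\qquad \hat U+S^I-HS^I. \tag{4}$$

The first changes the block $011$ at $\kappa_x$ to $100$ for each $x\in I$. So it has digits in $\{0,1\}$.

In $HS^I$, the terms coming from $H_0$ have exponents in the disjoint intervals $\kappa_x+[3,D]$. The terms coming from edge $e$ have exponents within distance less than $R$ of $2M+3eR$. Thus $HS^I$ is supported in $(2M,N)$, at positions where $\hat U_j=1$. Two of its terms coincide only if $\sigma_x-\sigma_{x_e}=\sigma_{x'}-\sigma_{x_e'}$ for some $x,x'\in I$ and some $e$. This means $x=x_e$ and $x'=x_e'$. Therefore the second series in (4) has digits in $\{0,1\}$ if and only if $I$ is independent.

Let $\mathcal C$ consist of the confined words of length $nN$ whose digits are the first $N$ digits of (4), for independent $I$. There are $Z$ of them. Each ends at height 0, which gives the stated letter counts and the slope $b^N$. Since $vG=F$, (2) shows that they have a common fixed point $\bar y$, which is a rational function of $b$. This proves part 1. Whenever $b<1$ and $v>0$, confinement gives

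$$1<\bar y\le\frac{\max\{1,z^{n+1}\}}{1-u}. \tag{5}$$

*Step 4: Proof of part 2.* Let $b\in J$, so that $z>1$. Consider the confined word with all $U_j=1$ and all $E_j=0$. Call its heights $\bar h_j$ and its sum $\bar\Sigma$. For $j\ge1$, $\bar h_j$ is the largest integer that is at most $n+1$ and congruent to $Qj$. A code word $w$ agrees with this word for the first $2nM$ letters, so

$$\bar y\ge\bar\Sigma-\frac{z^{n+1}b^{2M}}{1-u}.$$

Let $w'$ be $w$ with its first $k$ letters removed, where $0<k<nN$. Then $f_{w'}(\bar y)=\Sigma(w'w^\infty)$. In terms of the heights of $w^\infty$, the heights of $w'w^\infty$ are $h_{k+j}-h_k\le\bar h_j$.

If $h_k>0$, this inequality is strict at $j=n-t$. If $h_k=0$, then $k>2nM$, and the inequality is strict at $j=nN-k$. In both cases $j\le nM$ and the gap is at least $n$. Hence

$$f_{w'}(\bar y)\le\bar\Sigma-(1-z^{-n})b^M.$$

Part 2 follows once $R$ exceeds a constant.

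*Step 5: Coincidences along the whole curve.* Suppose that $w$ is nonempty and that $f_w(\bar y)=\bar y$ identically in $b$. We show that $w\in\mathcal C^*$.

On both intervals where $v>0$, all terms of this identity are positive. So $m_w<1$ and $\bar y=\Sigma(w^\infty)$ there. In particular, $u^kz^{h_k}\le\bar y$ for every height $h_k$ of $w^\infty$. By (3) and (5), $w^\infty$ is confined. By (2), its digit series satisfy

$$F\cdot(U-\hat U)=G\cdot(E-\hat E)$$

on an interval, and hence on $|b|<1$. It follows that $E(b_-)=\hat E(b_-)$. Since $F(0)=1$, there is also an integer power series $S$, with $S_0=0$, such that

$$E=\hat E+FS,\qquad U=\hat U+S-HS .$$

We claim that $S$ agrees with some $S^I$ through degree $N$. Suppose that its terms of degree below $j\le N$ form $S^I$. Put $E'=\hat E+FS^I$. This series has digits in $\{0,1\}$ and agrees with $E$ below degree $j$. Also $S_j=E_j-E'_j$ and $E'(b_-)=E(b_-)$. There are three cases.

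- *$j=\kappa_x$ for some $x$.* Then $E'_j=0$, so $S_j\in\{0,1\}$.
- *$j$ is no $\kappa_x$, and $E'_j=1$.* Then $S_j\le0$. Here $\hat U_j=0$, and $HS^I$ has no term of degree $j$. So $S_j=U_j\ge0$, and hence $S_j=0$.
- *$j$ is no $\kappa_x$, and $E'_j=0$.* The digits of $E'$ after position $j$ begin with $0$, or with $100$ if $j=N-1$, and they contain infinitely many zeros. Since $\sum_{k\ge2}b_-^k=b_-+\sum_{k\ge4}b_-^k=1$, we get $\sum_{k\ge1}E'_{j+k}b_-^k<1$. So $E_j=1$ would give $E(b_-)>E'(b_-)$. Hence $S_j=0$.

The claim follows by induction. As $U$ has digits in $\{0,1\}$, the set $I$ is independent. Thus $w^\infty$ begins with a code word.

If $w$ were a proper prefix of this code word, the remaining suffix would fix $\bar y$, contrary to part 2. So $w$ begins with the code word. Remove it and repeat. This gives $w\in\mathcal C^*$.

Next suppose that $f_w(\bar y)=f_A^L(\bar y)$ identically, with $L\ge1$. As $b\uparrow b_-$, we have $m_A\to0$, $m_B\to\infty$ and $\bar y\to1+\hat E(b_-)>1$. The right side tends to 1. The left side does not tend to 1 if $w$ is empty or begins with $B$. So $w$ begins with $A$, and we can cancel $f_A$. By induction, $w\in A^L\mathcal C^*$.

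*Step 6: Choice of $b$.* For $|w|,L\le K$, clear denominators in $f_w(\bar y)-f_A^L(\bar y)$ using powers of $b$, $F$, $G$ and $1-b^N$. The result is a sum of polynomially many products, each with polynomially many factors of these kinds. Its integer coefficients are therefore smaller in absolute value than $2^s$, for a computable $s$ that is polynomial in $N+K$.

Choose $b\in J$ with reduced denominator larger than $2^s$. By the rational root theorem, such a polynomial vanishes at $b$ only if it is identically zero. Step 5 now gives part 3. ∎

## IV. Special Cases

### A. Arms That Do Not Recover

Let $\mu_0=\lambda_0=1$, $\mu_1=p\in(0,1)$ and $0<r_0<r_1<1$. The value of $\lambda_1$ will not matter. The choice $\lambda_1=p$ is a Gilbert-Elliott link whose bad state is permanent. The choice $\lambda_1=0$ is a user who can tire of an item only when it is shown. That arm is frozen at rest, so its Whittle index is its Gittins index.

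*Theorem 1: (Dichotomy)* These arms form a regular class. Take either of the two choices of $\lambda_1$.

1. If $r_0\ge(1-p)r_1$, then $W(\pi)=\rho(\pi)$.
2. On every nonempty open set of triples $(p,r_0,r_1)$ with $r_0<(1-p)r_1$, the problems ACTION, VALUE and INDEX are #P-equivalent.

We first express the index through the maps of Lemma 1. Use the coordinate $y=\frac{(1-p)\pi}{p(1-\pi)}$. Write $A$ for a failure and $B$ for a success, and list the most recent signal first. A string $w$ of signals then takes $y$ to $f_w(y)$, where

$$m_A=\frac{1-r_0}{(1-p)(1-r_1)}>1,\qquad m_B=\frac{r_0}{(1-p)r_1}. \tag{6}$$

Put $q_A=\beta(1-p)(1-r_1)$ and $q_B=\beta(1-p)r_1$, and let $q_w$ be the product of these weights over the letters of $w$.

A stopping rule that samples at least once is described by the set $T$ of words after which it samples. This set contains the empty word and all suffixes of its members. The expected discounted numbers of samples taken in states 1 and 0 are

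$$(1-\pi)\sum_{w\in T}q_w\qquad\text{and}\qquad(1-\pi)\frac{p}{1-p}\sum_{w\in T}q_wf_w(y).$$

Hence the best reward per discounted sample is

$$W(\pi)=r_0+\frac{d}{1+p\,\Phi(y)/(1-p)},\qquad \Phi(y)=\inf_T\frac{\sum_Tq_wf_w(y)}{\sum_Tq_w}, \tag{7}$$

with $W(1)=r_0$. We check below that this is the Whittle index.

Let $T^+(y)$ be the set of words all of whose nonempty suffixes $w'$ satisfy $f_{w'}(y)\le y$. Define $T^-(y)$ in the same way with strict inequality. Let $s(T)=\sum_Tq_wm_w/\sum_Tq_w$.

*Lemma 2: (Optimal stopping sets)* For $0<\beta\le1$, the function $\Phi$ is concave and strictly increasing. For $y>0$, both $T^+(y)$ and $T^-(y)$ attain the infimum in (7). Their words satisfy $m_w\le1$, and $s(T^\pm(y))\in[p,1]$.

*Proof:* Every $T$ has $1\le\sum_Tq_w\le1/p$. So each finite ratio in (7) is affine in $y$ with slope $s(T)\ge p$. This gives the first claim.

Fix $y$, and let $g(x)=\inf_T\sum_Tq_w(f_w(x)-\Phi(y))$. This function is bounded below and has the sign of $x-y$. Conditioning on the oldest signal gives

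$$g(x)=x-\Phi(y)+q_A\min\{0,g(f_A(x))\}+q_B\min\{0,g(f_B(x))\}.$$

Iterate this from $g(y)=0$, either expanding all terms with $g=0$ or dropping all of them. Since $q_A+q_B<1$, we obtain $\sum_{T^\pm(y)}q_w(f_w(y)-\Phi(y))=0$. Finally, $m_wy\le f_w(y)\le y$ on these sets. ∎

*Proof of Theorem 1:* We have $\gamma_2(\pi)\ge\pi$, so Property 1 gives $V_{NS}(\pi)\le r_2+\beta V(\pi)$. Whenever resting is optimal, it follows that $V(\pi)=r_2/(1-\beta)$. The problem is therefore one of optimal stopping. The quantity $e=V_S(\pi)-r_2/(1-\beta)$ is the supremum, over $T$, of

$$(\text{discounted number of samples})\times(\text{reward per discounted sample}-r_2).$$

Take $W$ as in (7). It is strictly decreasing. If $r_2<W(\pi)$, then $e\ge W(\pi)-r_2$ and $\Delta\ge(1-\beta)e$. If $r_2\ge W(\pi)$, then $V_{NS}=r_2/(1-\beta)$ and $\Delta=e\le W(\pi)-r_2$, with equality at $r_2=W(\pi)$. This proves (R1). In (R2), the plan that rests first never samples, so the difference is at least 1.

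If $r_0\ge(1-p)r_1$, both slopes in (6) are at least 1. Then $T^+(y)$ contains only the empty word, so $\Phi(y)=y$. This is part 1.

For part 2, shrink the open set so that it has compact closure in the parameter domain, and fix a rational $p$ that occurs in it. The map (6) has a rational inverse, and it takes this slice onto an open set $\Omega\subset\{m_A>1>m_B\}$. Take a point of $\Omega$, and large coprime $P,Q$ with $P/Q$ close to $-\log m_B/\log m_A$. A small change of $m_B$ makes $m_A^Pm_B^Q=0.9$. So Lemma 1 applies.

Given a graph, apply Lemma 1 with $K=CN$ for a large constant $C$. All code words have the same weight and the same slope,

$$q=q_A^{PN}q_B^{QN}\ge2^{-O(N)},\qquad m=(m_A^Pm_B^Q)^N,$$

and $m$ is bounded away from 1.

Write $T^\pm=T^\pm(\bar y)$. By parts 1 and 2 of Lemma 1, $T^-\mathcal C^*\subseteq T^+$. The factorization of a word of $T^-\mathcal C^*$ is unique, because its part in $\mathcal C^*$ is its longest suffix that fixes $\bar y$. Conversely, split a word of $T^+$ of length at most $K$ at its longest suffix that fixes $\bar y$. Part 3 shows that the word lies in $T^-\mathcal C^*$. Words longer than $K$ have total weight $O((1-p)^K)$. Summing two geometric series gives

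$$\frac{s(T^+)}{s(T^-)}=\frac{1-Zq}{1-Zqm}+O\big((1-p)^K\big). \tag{8}$$

It remains to measure the two slopes. The fixed points of the maps $f_w$ with $1\le|w|\le K$ are rationals of polynomial bit length. So we can compute $\delta>0$, of polynomial bit length, such that none of them except $\bar y$ lies in $[\bar y-\delta,\bar y+\delta]$. A nonempty word that fixes $\bar y$ has slope below 1. Hence $T^+(\bar y+\delta)$ agrees with $T^+$ up to length $K$, and $T^-(\bar y-\delta)$ agrees with $T^-$ up to length $K$.

By concavity, a difference quotient of $\Phi$ lies between the slopes of supporting lines at its endpoints. Lemma 2 therefore gives

$$\frac{\Phi(\bar y\pm\delta)-\Phi(\bar y)}{\pm\delta}=s(T^\pm)+O\big((1-p)^K\big).$$

By (7) and (8), three values of $W$, each to polynomially many bits, determine $\varrho=(1-Zq)/(1-Zqm)$ within $O((1-p)^K)$. For large $C$, they determine

$$Z=\frac{1-\varrho}{q(1-m\varrho)} \tag{9}$$

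within $1/3$. Thus INDEX is #P-hard, and Property 2 completes the proof. ∎

Now consider Shiryaev's problem [20]. A change occurs at a time $\nu$ with $\Pr(\nu=0)=\pi$ and $\Pr(\nu=j\mid\nu\ge j)=p$ for $j\ge1$. Toss $j$ succeeds with probability $r_1$ if $j<\nu$, and with probability $r_0$ otherwise. Label the outcomes so that $0<r_0<r_1<1$. Given a delay cost $\chi>0$, we seek a stopping time $\tau$ that minimizes $\Pr(\tau<\nu)+\chi E(\tau-\nu)^+$. It is optimal to stop when the posterior probability of a change reaches a threshold.

*Corollary 1: (Quickest detection)* If $r_0\ge(1-p)r_1$, the optimal threshold is $p/(p+\chi)$. On every nonempty open set of the other triples $(p,r_0,r_1)$, computing the threshold to $k$ bits, with $\chi$ as part of the input, is #P-hard.

*Proof:* In the coordinate $y=1+\frac{\pi}{p(1-\pi)}$, the posterior $\pi_j$ moves by $f_A$ and $f_B$ with the slopes (6). Take the weights $q_w$ with $\beta=1$. The risk of the rule $T$ is

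$$1-\pi+E\sum_{j<\tau}\big(\chi\pi_j-p(1-\pi_j)\big)=(1-\pi)\Big[1+\chi p\sum_Tq_w\big(f_w(y)-1-1/\chi\big)\Big].$$

So the threshold solves $\Phi(y)=1+1/\chi$. In the first case $\Phi(y)=y$, which gives the stated value. In the second case, note that $\Phi(1)=1$ and that the slopes of $\Phi$ lie in $[p,1]$. Bisection in $1/\chi$ with a threshold oracle therefore evaluates $\Phi$ at any $y>1$. The derivation of (8) and (9) from values of $\Phi$ holds unchanged for $\beta=1$. ∎

### B. Arms With All Probabilities Positive

We next use transitions that depend on the action to remove the absorbing state.

*Theorem 2: (Hardness in the interior)* For each rational $\beta\in(0,1)$ there is a compact regular class $\mathcal R\subset(0,1)^6$, with $\mu_0>\mu_1$ and $\lambda_0>\lambda_1$, on which ACTION, VALUE and INDEX are #P-equivalent.

The letters now stand for *rounds*. Round $A$ is a success, with belief map $\Gamma_A=\gamma_1$. Round $B$ is a failure followed by a rest, with belief map $\Gamma_B=\gamma_2\circ\gamma_0$.

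Take $(P,Q)=(2,3)$. Let $\Omega$ be a small disc around $(0.98,0.979)$ on whose closure $1>m_A>m_B>m_A^{1.1}$. It satisfies the hypothesis of Lemma 1. For small $\epsilon>0$, put

$$r_0=1-\epsilon,\qquad r_1=1-\epsilon^2,\qquad\pi^*=\epsilon^3.$$

Determine $\mu_0,\mu_1$, and then $\lambda_0,\lambda_1$, from the linear equations

$$\Gamma_a(\pi^*)=\pi^*,\qquad\Gamma_a'(\pi^*)=m_a,\qquad a=A,B.$$

As $\epsilon\to0$, uniformly on the closure of $\Omega$, we find in turn

$$\mu_0-\mu_1\sim m_A,\quad\mu_1\sim(1-m_A)\epsilon^3,\quad\gamma_0(\pi^*)\sim m_A\epsilon^2,\quad\gamma_0'(\pi^*)\sim m_A/\epsilon,$$

$$\lambda_0-\lambda_1\sim m_B\epsilon/m_A,\quad\lambda_1\sim(1-m_B)\epsilon^3,\quad\gamma_0(\lambda_1)\sim m_A(1-m_B)\epsilon^2.$$

Let $\rho^*=\rho(\pi^*)$. In the coordinate $\xi=1/(\pi^*-\pi)$, the inverses of $\Gamma_A$ and $\Gamma_B$ are

$$\xi\mapsto m_A\xi-\frac{d}{\rho^*},\qquad \xi\mapsto m_B\xi+\frac{d}{1-\rho^*}.$$

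They agree at a point $\xi_0\sim1/((m_A-m_B)\epsilon)$, where their common value is $\xi_1\sim m_A\xi_0$. Put $\psi(\pi)=(\xi_0-\xi)/(\xi_0-\xi_1)$. In this coordinate the two inverses are $f_A$ and $f_B$. So, if the rounds $w$, now listed in chronological order, take $\pi$ to $\pi'$, then

$$\psi(\pi)=f_w(\psi(\pi')). \tag{10}$$

Fix a rational $\epsilon_0\le(1-\beta)^3/4$ so small that, for all $\epsilon\le\epsilon_0$:

- the six parameters lie in $(0,1)$, and $r_0\ge\sqrt\beta$;
- $0<\gamma_1'<1$ on $[0,1]$, and $0<\lambda_0-\lambda_1\le(1-\beta)/2$;
- $\gamma_2(\pi^*)<\pi^*<\gamma_0(\lambda_1)$;
- $\psi$ is negative and decreasing on $[0,\pi^*)$.

Let $\mathcal R$ consist of these arms for $\epsilon\in[\epsilon_0/2,\epsilon_0]$ and $(m_A,m_B)$ in the closure of $\Omega$.

Each nonempty composition of the maps $\gamma_i$ comes from a positive matrix. It therefore has exactly one fixed point in $[0,1]$. It raises beliefs below that point and lowers beliefs above it.

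For a belief $\theta$, consider the plans that start at $\theta$ with a prescribed first action and then use the threshold $\theta$. On a later exact visit to $\theta$, the plans marked $+$ sample and the plans marked $-$ rest. Keeping these plans fixed, denote their values by $J_S^\pm(\pi,r_2)$ and $J_{NS}^\pm(\pi,r_2)$. Put $\Delta^\pm=J_S^\pm-J_{NS}^\pm$.

*Lemma 3: (Regularity and one-sided slopes)* The class $\mathcal R$ is regular, and $W$ is uniformly Lipschitz on it. Let $K$ be large and let $0<\delta\le\beta^K$. Suppose that no nonempty composition of at most $K$ belief maps has its fixed point at a distance in $(0,\delta]$ from $\theta$. Then, whenever $\theta\pm\delta\in[0,1]$,

$$\frac{W(\theta\pm\delta)-W(\theta)}{\pm\delta}=-\frac{\partial_\pi\Delta^\pm}{\partial_{r_2}\Delta^\pm}\bigg|_{(\theta,W(\theta))}+O(\beta^K). \tag{11}$$

*Proof:* We first show that

$$\partial_{r_2}\Delta^\pm(\theta,\cdot)\le-(1-\beta)/2, \tag{12}$$

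which includes (R2). Suppose for the moment that every sample succeeds. We claim that the plan that rests first has, at every time, rested at least as often as the plan that samples first.

If $\theta$ is below the fixed point of $\gamma_2$, the former plan always rests. If $\theta>\pi^*$, the latter never rests. Otherwise, both orbits stay in $[\gamma_2(\theta),\gamma_1(\theta)]$. Both maps have slopes in $(0,1)$, so

$$\gamma_2(\gamma_1(\theta))\le\gamma_1(\theta)+\gamma_2(\theta)-\theta\le\gamma_1(\gamma_2(\theta)).$$

Order the pairs (number of rests, belief) lexicographically. Each step of the threshold rule preserves this order. When the counts are equal, this follows from monotonicity. When one count catches up with the other, it follows from the displayed inequality. This proves the claim.

The counts differ by 1 after the first slot, so summation by parts gives a discounted difference of at least $1-\beta$. Each sample fails with probability at most $\epsilon$. Allowing failures therefore changes the difference by at most $2\epsilon/(1-\beta)^2$. This proves (12).

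By Property 1, the slopes of $\Delta$ in $\pi$ are at most $-d/2$. So $\Delta(\theta,r_2)=0$ implies that the threshold $\theta$ is optimal, and hence that $\Delta^\pm(\theta,r_2)=0$. By (12), this holds for at most one $r_2$. Since $\Delta$ is continuous, positive for very negative $r_2$ and negative for large $r_2$, it holds for exactly one value $W(\theta)$. Moreover, $\Delta$ has the sign required in (R1), and $W$ is strictly decreasing.

Put $x=(\theta,W(\theta))$ and $x'=(\theta\pm\delta,W(\theta\pm\delta))$. The condition on $\delta$ implies that the threshold plans at $x'$ agree for $K$ slots with the $\pm$ plans at $x$. For either first action, the difference between the values of the two plans is $O(\beta^K)$-Lipschitz. One plan is optimal at $x$ and the other at $x'$, so this difference vanishes somewhere between the two points. Consequently,

$$\Delta^\pm(x)=0,\qquad\Delta^\pm(x')=O(\beta^K|x'-x|).$$

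Expanding the biaffine function $\Delta^\pm$ at $x$ and using (12) gives (11).

With $K$ a large constant, (11) bounds the one-sided difference quotients of $W$ near every point by a common constant. So $W$ is Lipschitz. If $r_2=W(\theta)$, then

$$|\Delta(\pi,r_2)|\ge\tfrac d2|\pi-\theta|\ge c\,|W(\pi)-r_2|$$

for a constant $c\in(0,1]$. For $r_2$ outside the range of $W$, a constant action is optimal and $\partial_{r_2}\Delta=-1$. This completes (R1). ∎

*Proof of Theorem 2:* Given a graph, take $L=CN$ for a large integer constant $C$, and take $K=\lfloor1.7L\rfloor$. Apply Lemma 1. All words of $A^L\mathcal C$ give the same affine map $g$, whose slope $m$ is at most $m_A^L$. By part 3 of the lemma and a comparison of slopes, no other word of length at most $K$ gives $g$.

Let $\Gamma$ be the belief map of a rest followed by the rounds of a word of $A^L\mathcal C$. Its fixed point $\theta$ lies in $(\lambda_1,\pi^*)$. Put $y=\psi(\theta)$. By (10), $g(y)=\psi(\gamma_2(\theta))<0$, and so $y\le-1/m$.

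*Choice of $\epsilon$.* For $|w|\le K$, we want to exclude the equalities

$$f_w(y)=g(y)\ \text{ with } f_w\ne g,\qquad\qquad f_w(y)=\psi(\gamma_2(\Gamma_a(\theta))),\quad a=A,B. \tag{13}$$

All these quantities are analytic in $\epsilon\in(0,\epsilon_0]$, because $\theta$ is given by a Perron eigenvector.

Let $\epsilon\to0$ with $g$ fixed. On $\gamma_2([0,\pi^*])$, the functions $|\psi|$ and $|\psi'|$ have exact orders $\epsilon^{-2}$ and $\epsilon^{-5}$. Thus $|y|$ has exact order $\epsilon^{-2}$, and both $\pi^*-\theta$ and $\Gamma_a(\theta)-\theta$ have exact order $\epsilon^3$. Since $\gamma_2$ has slope of order $\epsilon$, the difference $\psi(\gamma_2(\Gamma_a(\theta)))-g(y)$ has exact order $\epsilon^{-1}$. It is unbounded but is $o(|y|)$, so it is not a fixed affine function of $y$. Hence none of the equations (13) holds identically. Each therefore has finitely many solutions in $[\epsilon_0/2,\epsilon_0]$.

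Each solution set is defined by a first-order formula over the reals of fixed size, whose parameters are $m_A$, $m_B$ and the coefficients of $f_w$ and $g$. By quantifier elimination, its points are roots of nonzero integer polynomials of polynomial bit length. As in Step 6 of Lemma 1, choose a rational $\epsilon$ of polynomial bit length whose denominator is too large for it to be such a root. This fixes a rational arm in $\mathcal R$.

*Returns to the threshold.* Rounds raise every belief in $[\lambda_1,\pi^*)$ and keep it below $\pi^*$. A failure at such a belief leads above $\pi^*$, so the threshold rule does rest after each failure. The four plans at $\theta$ therefore proceed by *climbs*. A climb starts in $\gamma_2([\theta,\pi^*))$ and consists of rounds, until the belief enters $[\theta,\pi^*)$. A rest then starts the next climb. If the plan samples at $\theta$ itself, one more round precedes that rest.

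By (10) and $y\le-1/m$, the word $w$ of a complete climb has $m_w=O(m)$. Thus $m_B^{|w|}=O(m_A^L)$, and $|w|\ge0.9L$ for large $L$. So at most one climb is completed in $K$ slots. By the choice of $\epsilon$, during these slots:

- the plans that sample first never return to $\theta$;
- the plans that rest first return to $\theta$ along exactly the $Z$ words of $A^L\mathcal C$.

These returns all take $\ell=L+8N+1$ slots, and they have equal probabilities. To see the latter, note that a round $a$ from $\pi$ to $\pi'$ has probability $\rho_am_a(\pi^*-\pi)/(\pi^*-\pi')$, where $\rho_A=\rho^*$ and $\rho_B=1-\rho^*$. The product of these factors telescopes. Let $q(\pi)$ be $\beta^\ell$ times the common probability when the initial belief is $\pi$, and let $q=q(\theta)$. Then

$$q\ge(\beta r_0)^L2^{-O(N)}\ge\beta^{1.5L}2^{-O(N)}. \tag{14}$$

*The corner.* At a return, the plan with value $J_{NS}^+$ continues as the plan with value $J_S^+$, while the plan with value $J_{NS}^-$ starts afresh. Also $J_S^+-J_S^-=O(\beta^K)$. Therefore

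$$\Delta^+(\pi,r_2)=\Delta^-(\pi,r_2)-Zq(\pi)\,\Delta^-(\Gamma(\pi),r_2)+O(\beta^K),$$

where the error is biaffine. Differentiate at $(\theta,W(\theta))$, where $\Delta^-$ vanishes. Up to errors $O(\beta^K)$,

$$\partial_{r_2}\Delta^+=(1-Zq)\,\partial_{r_2}\Delta^-,\qquad\partial_\pi\Delta^+=\big(1-Zq\,\Gamma'(\theta)\big)\,\partial_\pi\Delta^- .$$

The four derivatives are bounded. They are also bounded away from zero, by (12) and Property 1, since the plan values are supporting lines of $V_S$ and $V_{NS}$ at $\theta$. Differentiating $g\circ\psi\circ\Gamma=\psi\circ\gamma_2$ gives $\Gamma'(\theta)=O(m)$, because $|\psi'(\theta)|$ is at least a constant times $m^{-2}$.

The fixed points that appear in Lemma 3 are roots of integer polynomials of degree at most two and polynomial bit length. Root separation gives a suitable $\delta$ of polynomial bit length. By (11), the ratio of the left to the right difference quotient of $W$ at $\theta$ is

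$$\frac{1-Zq}{1-Zq\,\Gamma'(\theta)}+O(\beta^{1.7L}).$$

The numbers $\theta$, $q$ and $\Gamma'(\theta)$ can be computed to polynomially many bits, using the code word of the empty independent set. Since $W$ is Lipschitz, we may query INDEX at rational approximations of $\theta$ and $\theta\pm\delta$. By (14), for large $C$ formula (9), with $\Gamma'(\theta)$ in place of $m$, gives $Z$ within $1/3$. Property 2 completes the proof. ∎

## V. Discussion

The arms constructed here have the structure sought in [1], namely one threshold that moves monotonically with $r_2$. Their difficulty lies in locating that threshold. If one signal reveals the state, few beliefs are reachable, and Property 2 gives a polynomial time algorithm on any regular class. If both signals are noisy, the index can count the histories that return to a given belief. Unless every #P function is computable in polynomial time, the closed form of [3] has no efficiently evaluable extension to the model of [1].

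The hard parameters need not be extreme. Take the first numerical example of [1], which has $\beta=0.9$ and $(\mu_1,r_0,r_1)=(0.1,0.1,0.8)$, and make its bad state permanent. By Theorem 1, every neighborhood of that triple is #P-hard.

The results concern exact decisions, and running times polynomial in the number of bits. They do not rule out coarse approximation. Value iteration on a grid reaches accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$. Our theorems show that, under the same complexity assumption, this dependence cannot be made polynomial in $\log(1/\varepsilon)$.

Finally, $V_S$ and $V_{NS}$ are Lipschitz in the transition probabilities. So ACTION and VALUE remain #P-hard for irreducible Gilbert-Elliott links, by adding an exponentially small recovery probability in Theorem 1. Theorem 2 keeps all probabilities away from zero, but it uses $\lambda\ne\mu$. We have not settled the case in which $\lambda=\mu$ and both switching probabilities are bounded away from zero.
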